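# A Short Proof of the Regret Bound for an Unknown Number of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Chernov and Vovk proved that the regret to the top $\epsilon$-quantile of experts can be kept below $2\sqrt{T\ln(1/\epsilon)}+7\sqrt T$ for all $T$ and $\epsilon$ at once, however many experts there are. We give an elementary proof of the stronger bound $\sqrt{3T(1+\ln(1/\epsilon))}$. It consists of one inequality for the function $\exp(R_+^2/3t)$ and a one-line induction. The strategy is Luo and Schapire's NormalHedge.DT, so the proof also removes the $\ln\ln T$ term from their bound for that algorithm.

## 1 Introduction

This paper concerns prediction with expert advice (PEA, see [2]) and the special case known as decision-theoretic online learning (DTOL, see [5]). In PEA, Learner repeatedly sees the decisions of a pool of Experts and chooses a decision of his own, after which an outcome determines everybody's loss. In DTOL, he distributes a unit of weight over $N$ actions and pays the weighted average of their losses. In both cases we compare his cumulative loss $L_T$ after $T$ steps with the cumulative losses of his competitors.

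Bounds on the regret to the best Expert grow with the size of the pool, even if the pool is enlarged only by copies of its members. Chaudhuri, Freund and Hsu [3] therefore proposed comparing $L_T$ with a loss level $L_T^\epsilon$ achieved by at least an $\epsilon$-fraction of the pool. Their bound still had a term depending on $N$. Chernov and Vovk [4, Theorem 9] eliminated it, proving that Learner can guarantee

$$L_T\le L_T^\epsilon+2\sqrt{T\ln\frac1\epsilon}+7\sqrt T \tag{1}$$

for all $T$ and $\epsilon$ simultaneously. Their theorem covers DTOL and also PEA with finitely or infinitely many weighted Experts.

The proof in [4] uses a fixed-point argument for multivalued supermartingales and an infinite mixture of learning rates. Later proofs of comparable or sharper bounds use a specially designed regularizer [11] or a non-elementary solution of the backward heat equation [7, 14]. The elementary potential $\exp(R_+^2/3t)$, where $R$ is the regret and $R_+=\max\{R,0\}$, was studied by Luo and Schapire [9]. Their analysis allows the average potential to grow like $\ln T$, and so falls short of (1).

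We observe that this average never exceeds $e$. If $Z_t$ is its value after step $t$, a short calculation gives

$$Z_t\le\Bigl(1-\frac1{3t}\Bigr)Z_{t-1}+\frac{e}{3t}.$$

Our main result (Theorem 3) follows at once:

$$L_T\le L_T^\epsilon+\sqrt{3T\Bigl(1+\ln\frac1\epsilon\Bigr)}.$$

This implies (1) in its full generality. The strategy and the potential are due to [9], which builds on [3]. Our contribution is the recursion for $Z_t$, which we have not found in earlier work. The proof uses only convexity and the inequality $\cosh z\le e^{z^2/2}$.

Section 2 fixes the setting. Section 3 describes the strategy and proves the inequality for the potential. Subsection 4.1 derives the loss bound, and Subsection 4.2 compares the proof with earlier ones. Subsection 4.3, which is not needed for (1), lowers the leading constant from $\sqrt3$ to $\sqrt2$.

## 2 Notation and Setup

A game consists of a set of outcomes $\Omega$, a non-empty set of decisions $\Gamma$ and a loss function $\lambda:\Gamma\times\Omega\to[0,1]$. As in [4], we assume that the game is compact and convex. *Compact* means that $\Lambda=\{\lambda(\gamma,\cdot)\mid\gamma\in\Gamma\}$ is a compact subset of $\mathbb R^\Omega$; the topology of pointwise convergence is enough for us. *Convex* means that every finite convex combination of elements of $\Lambda$ is pointwise at least some element of $\Lambda$.

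The Experts are numbered $n=1,2,\ldots$, and there may be finitely or infinitely many. They have weights $p_n>0$ with $\sum_np_n\le1$.

**Protocol 1** Prediction with expert advice

> **for** $t=1,2,\ldots$ **do**
> &emsp;Each Expert $n$ chooses $\gamma_t^n\in\Gamma$.
> &emsp;Learner sees these decisions and chooses $\gamma_t\in\Gamma$.
> &emsp;Reality chooses $\omega_t\in\Omega$.
> **end for**

The cumulative losses are $L_T=\sum_{t\le T}\lambda(\gamma_t,\omega_t)$ and $L_T^n=\sum_{t\le T}\lambda(\gamma_t^n,\omega_t)$. The regret to Expert $n$ is $R_T^n=L_T-L_T^n$. It starts at $R_0^n=0$ and has increments

$$r_t^n=\lambda(\gamma_t,\omega_t)-\lambda(\gamma_t^n,\omega_t)\in[-1,1].$$

For $\epsilon\in(0,1]$, we write $L_T^\epsilon$ for any number such that the Experts with $L_T^n\le L_T^\epsilon$ have total weight at least $\epsilon$.

DTOL with $N$ actions is the game in which $\Gamma$ is the probability simplex in $\mathbb R^N$, $\Omega=[0,1]^N$ and $\lambda(\vec\gamma,\vec\omega)=\vec\gamma\cdot\vec\omega$. Expert $n$ always chooses the $n$-th vertex of the simplex, and $p_n=1/N$. This game is compact and convex, so one argument will cover both frameworks.

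## 3 The Strategy and Its Potential

### 3.1 Weighted Decisions

The assumptions on the game are used only to let Learner do as well as a weighted average of the Experts. The resulting property is usually called the Blackwell condition [2, Section 2.1].

**Lemma 1.** *For any decisions $\gamma^n$ and any numbers $w_n\ge0$ with a finite sum, there is $\gamma\in\Gamma$ such that*

$$\forall\omega\in\Omega\qquad\sum_nw_n\bigl(\lambda(\gamma,\omega)-\lambda(\gamma^n,\omega)\bigr)\le0.$$

*Proof.* If all $w_n$ vanish, any $\gamma$ will do. Otherwise we may assume $\sum_nw_n=1$, and for finitely many Experts the claim is the definition of convexity.

For infinitely many Experts, let $h=\sum_nw_n\lambda(\gamma^n,\cdot)$ and $\tau_K=\sum_{n>K}w_n$. Moving the weight $\tau_K$ to the first Expert gives a finite convex combination that is at most $h+\tau_K$. Hence the closed sets $\{g\in\Lambda\mid g\le h+\tau_K\}$ are non-empty. They decrease with $K$, so by compactness they have a common element $g$, and $g\le h$. □

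For $t\ge1$ and $R\in\mathbb R$, define

$$\Phi_t(R)=\exp\frac{R_+^2}{3t},\qquad D_t(R)=\frac{\Phi_t(R+1)-\Phi_t(R-1)}2.$$

The function $\Phi_t$ is convex and non-decreasing. In particular, $D_t\ge0$.

**The strategy.** At step $t$, Learner plays the decision given by Lemma 1 for the decisions $\gamma_t^n$ and the weights $w_{t,n}=p_nD_t(R_{t-1}^n)$. Whatever the outcome, this ensures

$$\sum_np_nD_t(R_{t-1}^n)\,r_t^n\le0. \tag{2}$$

Since $|R_t^n|\le t$, the weights are summable, and so are the weighted potentials below. In DTOL, Learner simply plays the normalized vector of weights, or any distribution if all of them vanish. This is NormalHedge.DT [9].

### 3.2 A One-Step Inequality

Apart from a linear term, which (2) will remove, the new potential is at most a convex combination of the old potential and the constant $e$.

**Lemma 2.** *Let $t\ge2$ and $a=1/(3t)$. For all $R\in\mathbb R$ and $r\in[-1,1]$,*

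$$\Phi_t(R+r)\le(1-a)\,\Phi_{t-1}(R)+ae+rD_t(R).$$

*Proof.* Put $x=R_+$ and $y=x^2/(3(t-1))$, so that $\Phi_{t-1}(R)=e^y$ and $ax^2=(1-3a)y$. On the interval $[R-1,R+1]$ the convex function $\Phi_t$ lies below its chord. Using this, then $(R\pm1)_+^2\le(x\pm1)^2$, and then $\cosh z\le e^{z^2/2}$, we get

$$\Phi_t(R+r)-rD_t(R)\le\frac{\Phi_t(R+1)+\Phi_t(R-1)}2\le e^{a+ax^2}\cosh(2ax)\le e^{a+(1+2a)ax^2}. \tag{3}$$

Since $(1+2a)(1-3a)\le1-a$ and the exponential function is convex, the right-hand side is at most

$$e^{a\cdot1+(1-a)y}\le ae+(1-a)e^y.\qquad\square$$

## 4 Loss Bounds

### 4.1 The Bound on $\epsilon$-Quantile Regret

**Theorem 3.** *In DTOL, and in PEA with finitely or infinitely many weighted Experts, the strategy of Subsection 3.1 guarantees*

$$L_T\le L_T^\epsilon+\sqrt{3T\Bigl(1+\ln\frac1\epsilon\Bigr)} \tag{4}$$

*for all $T\ge1$ and all $\epsilon\in(0,1]$. In particular, it guarantees (1).*

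*Proof.* Let $Z_t=\sum_np_n\Phi_t(R_t^n)$. We show by induction that $Z_t\le e$. Since $R_1^n\le1$, we have $Z_1\le e^{1/3}$. For $t\ge2$, apply Lemma 2 with $R=R_{t-1}^n$ and $r=r_t^n$, and sum with the weights $p_n$. By (2),

$$Z_t\le(1-a)Z_{t-1}+ae\le e.$$

The Experts with $R_T^n\ge L_T-L_T^\epsilon$ have total weight at least $\epsilon$, so

$$\epsilon\,\Phi_T(L_T-L_T^\epsilon)\le Z_T\le e.$$

Taking logarithms gives (4). The square root in (4) is at most $\sqrt{3T\ln(1/\epsilon)}+\sqrt{3T}$, which gives (1). □

This completes the proof of the theorem of Chernov and Vovk. Two extensions stated in their paper follow in the same way.

**Remark 1.** Let $(u_n)$ be a probability distribution on the Experts with finite relative entropy $\mathrm{KL}=\sum_nu_n\ln(u_n/p_n)$. By Jensen's inequality,

$$\sum_{n:\,u_n>0}u_n\ln\frac{p_n\Phi_T(R_T^n)}{u_n}\le\ln Z_T\le1,$$

that is, $\sum_nu_n(R_T^n)_+^2\le3T(1+\mathrm{KL})$. The Cauchy–Schwarz inequality now gives

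$$L_T\le\sum_nu_nL_T^n+\sqrt{3T(1+\mathrm{KL})},$$

which strengthens the relative entropy form of (1) in [4, Remark 2].

**Remark 2.** The induction uses only (2) and $|r_t^n|\le1$. It therefore applies in DTOL to the regret against $K$ modification rules, given by column-stochastic matrices $M_k(t)$ with time selection functions $I_k(t)\in[0,1]$. Here $p_k=1/K$ and $r_t^k=I_k(t)\,(\vec\gamma_t-M_k(t)\vec\gamma_t)\cdot\vec\omega_t$. Following [1], let $\vec\gamma_t$ be a stationary distribution of the average of the matrices $M_k(t)$ with weights proportional to $w_{t,k}I_k(t)$, or any distribution if these weights all vanish. Then (2) holds with equality, and we obtain [4, Theorem 10] with the regret term of (4).

### 4.2 Discussion of the Bounds and Their Proofs

The closest earlier work is that of Luo and Schapire [9], from which we take the potential, the weights and the chord step in (3). In our notation, their Lemma 2 states that

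$$\frac{\Phi_t(R+1)+\Phi_t(R-1)}2\le\Phi_{t-1}(R)+\frac{e^{4/(3t)}-1}2.$$

The error terms add up to order $\ln T$, which leads to the regret bound $O\bigl(\sqrt{T\ln(1/\epsilon)+T\ln\ln T}\bigr)$ of [9, Corollary 2]. An error of order $1/t$ is unavoidable in an inequality of this form, as one sees by taking $R=0$. Our Lemma 2 has such an error too, but it keeps the factor $1-a$ in front of $\Phi_{t-1}(R)$, and this stops the errors from accumulating. Inequalities of this shape are familiar as drift conditions for Markov chains [10].

The idea of holding the average of $\exp(R_+^2/2c)$ at the level $e$ comes from NormalHedge [3], which solves an equation for the scale $c$ at every step. Its regret bound is

$$\sqrt{\Bigl(1+\ln\frac1\epsilon\Bigr)\Bigl(3(1+50\delta)T+\frac{16\ln^2N}{\delta}\Bigl(\frac{10.2}{\delta^2}+\ln N\Bigr)\Bigr)},\qquad0<\delta<\tfrac12.$$

Deleting the terms that contain $\delta$ or $N$ leaves exactly the regret term of (4).

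Chernov and Vovk [4] obtain Learner's decision from multivalued versions of Levin's fixed-point lemma. That part of their proof can be avoided by using explicit weights, as Koolen and van Erven [8] do for their mixtures of learning rates. Even then, the proof needs counterparts of our three estimates: a linear bound in $r$, a Hoeffding-type bound, and a convexity argument to pass from one step to the next. (For the last they use concavity of a fractional power, a close relative of the final line of Lemma 2.) In addition it needs an infinite series over the learning rates $i/\sqrt T$, correction terms containing $\sum_t1/\sqrt t$, and a choice of the index $i$ with estimates for its rounding and its weight. Our proof needs none of these additional parts.

The most direct earlier proof of a bound of type (1) that we know is that of Harvey, Liaw and Sanches Portella [7]; a similar bound follows from the independent work [14]. Both papers use a potential from [6] which, up to normalization and truncation, is

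$$\sqrt t\,\Bigl(2\int_0^{R/\sqrt{2t}}\!\!\int_0^ve^{s^2}\,ds\,dv-1\Bigr).$$

After the chord step, this approach requires two facts about a non-elementary function. One is a discrete version of the backward heat equation, in the form of an inequality. The other is a growth estimate that turns a bound on the potential into a bound on the regret. In our proof the first is replaced by the two displayed lines of Lemma 2, and the second by taking a logarithm. Their potential gives the better leading term $\sqrt{2T\ln(1/\epsilon)}$, which we recover by elementary means in Subsection 4.3.

Negrea et al. [11] prove the bound $2\sqrt{(T+1)(1+\mathrm{KL})}+\sqrt{8T}$, and show that the order $\sqrt{T\ln(1/\epsilon)}$ is optimal. Their upper bound rests on a local-norm analysis of follow-the-regularized-leader, with a regularizer built from $\int_1^x\sqrt{2\ln(1+s)}\,ds$.

Finally, the reduction to coin betting gives the bounds $\sqrt{3T(3+\mathrm{KL})}$ in [13] and $\sqrt{8T(\ln2+\mathrm{KL})}$ in [12]. Both strategies must know $T$ in advance. The doubling trick removes this requirement, but the resulting leading constants exceed that of (1).

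### 4.3 A Smaller Leading Constant

The factor $1-a$ in Lemma 2 appears because the scale $3t$ is larger than $2t$. With the scale $2t$ itself, a shift of the potential has the same effect.

**Theorem 4.** *In the setting of Theorem 3, the strategy of Subsection 3.1 with $\Phi_t$ replaced by*

$$\Psi_t(R)=\exp\frac{(R-\sqrt t)_+^2}{2t}$$

*guarantees, for all $T\ge1$ and all $\epsilon\in(0,1]$,*

$$L_T\le L_T^\epsilon+\sqrt{2T\ln\frac3\epsilon}+\sqrt T.$$

*Proof.* Define $D_t$ and $Z_t$ from $\Psi_t$, which is also convex and non-decreasing. As in Theorem 3, it suffices to show that $Z_t\le3$ for all $t$. Clearly $Z_1\le1$.

For $t\ge2$, put $a=1/(2t)\le1/4$, $x=(R-\sqrt t)_+$ and $u=x/\sqrt{t-1}$, so that $ax^2=(1-2a)u^2/2$. The calculation (3), applied to $R-\sqrt t$ with this $a$, gives for $r\in[-1,1]$

$$\Psi_t(R+r)-rD_t(R)\le e^{a+(1+2a)ax^2}\le e^ae^{u^2/2}. \tag{5}$$

We also have

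$$(1+au)\,e^{u^2/2}\le\Psi_{t-1}(R)\qquad\text{and}\qquad(2-u)\,e^{u^2/2}\le2.$$

The first inequality is trivial for $u=0$. For $u>0$ it follows from $1+au\le e^{au}$ and

$$\frac R{\sqrt{t-1}}-1=u+(1-2a)^{-1/2}-1\ge u+a.$$

The second holds because its left-hand side equals $2$ at $u=0$ and has derivative $-(1-u)^2e^{u^2/2}$.

Adding $a$ times the second inequality to the first yields $(1+2a)e^{u^2/2}\le\Psi_{t-1}(R)+2a$. Together with (5), (2) and the induction hypothesis, this gives

$$Z_t\le\frac{e^a(Z_{t-1}+2a)}{1+2a}\le\frac{e^a(3+2a)}{1+2a}\le3.$$

For the last step, note that the convex function $e^a(3+2a)-3(1+2a)$ vanishes at $a=0$ and is negative at $a=1/4$, since $e^{1/4}<9/7$. □
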